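# Perfect simulation at a fractional power of the cost of rejection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose a target density, taken with respect to a product measure or a finite Poisson process, is a product of factors with values in $[0,1]$, each involving at most $k$ variables or points. Let $M$ be the expected number of trials of the rejection sampler which proposes from that reference measure. For several classes of such models we convert this sampler into a perfect sampler whose expected cost, in draws and evaluations, is a fixed power of $M$ below one, up to a polynomial factor. No mixing assumption and no knowledge of $M$ are needed. The exponent is $1-1/k$ for repulsive Gibbs point processes and for binary random fields. In particular the Strauss process can be simulated at the square root of the cost of rejection, at all parameter values. For real variables, when each factor is unimodal in each variable with a computable mode, the exponent is $1-1/(2k-1)$. It improves to $1-1/k$ when the numbers of variables and factors are fixed, and this last exponent is optimal for black-box factors.

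**Keywords:** Bayesian inference; Bernoulli factory; Exact sampling; Gibbs sampler; Pseudo-likelihood; Rejection sampling; Simulated sintering; Simulated tempering; Strauss process.

## 1 Introduction

Rejection is the most widely applicable method of perfect simulation, but its cost $M$ usually grows exponentially with the size of the problem. Coupling from the past (Propp and Wilson, 1996; Kendall and Møller, 2000) and later methods can be far quicker. Their guarantees rest on conditions such as spatial mixing (Anand et al., 2023) or rapid mixing of a Markov chain (Göbel et al., 2024). These conditions tend to fail for multi-modal or strongly interacting targets, which is where a perfect sample would be most valuable.

Møller and Nicholls (1999) suggested that an impractical rejection sampler might be turned into a much faster perfect sampler by adding an atom, a pseudo-prior and ordinary Markov chain updates. They observed gains of one to three orders of magnitude. Those gains were empirical, and were measured by the effective size of a correlated sample. Per independent draw, their algorithm does not improve on rejection (Section 4.2).

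We show that a conversion of the kind they sought exists for large classes of models, and that it saves a power of $M$ on every model in the class. The results are collected below. Throughout, the factors lie in $[0,1]$ and involve at most $k$ variables or points. We omit multipliers which are polynomial in $\log M$ and in the size of the model (the number of variables and of values, or the total Poisson intensity).

| Model | Expected cost | When $k=2$ | Theorem |
|---|---|---|---|
| Real variables, unimodal factors with computable modes | $M^{1-1/(2k-1)}$ | $M^{2/3}$ | 2 |
| The same, with fixed numbers of variables and factors | $M^{1-1/k}$ | $M^{1/2}$ | 5 |
| Variables with $q$ values | $M^{1-1/((q-1)(k-1)+1)}$ | $M^{1-1/q}$ | 3 |
| Repulsive point processes | $M^{1-1/k}$ | $M^{1/2}$ | 4 |

The main idea is that an envelope need not hold everywhere. Møller and Nicholls require moves towards the atom to be accepted with probability bounded below at every state. We require this only at *rigid* states, where a pseudo-likelihood statistic is large. In Section 2.2 we prove that the Gibbs sampler, started anywhere, soon has a fair chance of reaching such a state, however slowly it mixes. Section 2.3 turns this fact into an exact algorithm. In Section 3 we show that adding the variables one at a time in random order, a form of sintering (Liu and Sabatti, 1998), gives an envelope at rigid states which is better by a power of $M$.

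The closest earlier work concerns Boolean formulae, that is, fair bits and factors with values in $\{0,1\}$. The random order comes from Paturi, Pudlák and Zane (1999). Calabro et al. (2008) combined it with an isoperimetric inequality to *find* a solution in time $M^{1-1/k}$, without controlling its distribution. Cardinal, Nummenpalo and Welzl (2017) sample solutions with exponent $0.617$ when $k=2$. For point processes, Moka, Juneja and Mandjes (2017) improve rejection by sequential importance sampling, with an envelope valid at every state. We know of no earlier bound $M^c$ with $c<1$ which covers either of our continuous classes.

We also borrow three tools. Artificial atoms are used by Møller and Nicholls (1999) and Brockwell and Kadane (2005). Entropy dissipation is used to study slowly mixing chains by Liu et al. (2024). Our Bernoulli factory is that of Lee, Doucet and Łatuszyński (2014), which builds on Huber (2016).

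## 2 Perfect simulation with a partial envelope

### 2.1 Target distribution and rigid states

Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a probability measure on a product $\Omega$ of standard Borel spaces $\Omega_i$. We call $1,\ldots,n$ the *sites*. We are given finitely many factors $f_e:\Omega\to[0,1]$. Each depends on a non-empty set of at most $k$ sites, also denoted by $e$, where $k\ge2$. Put

$$g=\prod_e f_e,\qquad G(dx)=g(x)\mu(dx),\qquad Z=G(\Omega),\qquad M=1/Z,$$

and assume $Z>0$. The target is $G/Z$. A rejection trial draws $x\sim\mu$ and accepts it with probability $g(x)$, so $M$ trials are needed on average. By a *state* we mean a point $x$ with $g(x)>0$.

We count as one operation a draw from some $\mu_i$, a uniform variate, an evaluation of a product of factors, or a step of exact real arithmetic. A rejection trial therefore costs $O(n)$.

Write $h_e=-\log f_e$, $H=\sum_e h_e$ and $H_i=\sum_{e\ni i}h_e$. Let $x^{i\to v}$ be $x$ with $x_i$ replaced by $v$, and define

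$$\psi_i(x)=-\log\int \exp\{-H_i(x^{i\to v})\}\,\mu_i(dv)\ \in[0,\infty].$$

This does not depend on $x_i$. The Gibbs update $P_i$ redraws $x_i$ from the $\mu_i$-density $\exp(\psi_i-H_i)$, and does nothing if $\psi_i=\infty$. For a state $x$ put

$$U_i=\psi_i-H_i+\sum_{e\ni i}\frac{h_e}{|e|},\qquad U=\sum_iU_i=H+\sum_i(\psi_i-H_i). \tag{1}$$

Notice that $U_i\le\psi_i$. The quantity $\exp(U)$ is the pseudo-likelihood of Besag (1975) divided by $g$. It would equal $M$ if the pseudo-likelihood were the true density. For integers $j\ge1$, the set of *rigid states* is

$$\mathcal R_j=\{x:\ g(x)>0,\ \text{and}\ U(x)\ge j\ \text{or}\ \max_i\psi_i(x)\ge j\}.$$

Fix $\theta\in(0,1/2]$, $a\ge n$ and $b\ge1$, all known, and let $D_j=\{a(j+2)\}^b$. We impose two conditions for every $j\ge1$.

> **(C1)** For each site $i$ we can simulate, from any state and at expected cost at most $D_j$, a *capped update*. This agrees with $P_i$, except that it does nothing on some subset of $\{\psi_i\ge j\}$ whose definition does not involve $x_i$.

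> **(C2)** There is a function $r_j:\Omega\to[0,1]$ with the following properties.
>
> (a) We can simulate a *birth*, which either fails or returns a state, the state having sub-probability law $e^{\theta j}r_j(x)G(dx)$. Given any state $x$, we can also toss a *death coin* with success probability $r_j(x)$. Each has expected cost at most $D_j$.
>
> (b) $r_j(x)\ge1/D_j$ for all $x\in\mathcal R_j$.

Condition (C2a) is detailed balance for jumps between an atom and the target, when the target has pseudo-prior weight $e^{\theta j}$. Condition (C2b) is the partial envelope. We verify both conditions for concrete models in Sections 3 and 4.1.

**Theorem 1.** *Under (C1) and (C2), the algorithm of Section 2.3 terminates almost surely and returns a state with law exactly $G/Z$. It uses no information about $M$. For an absolute constant $c$, its expected cost is at most*

$$\{a(\log M+2)\}^{cb}\,M^{1-\theta}.$$

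### 2.2 The Gibbs sampler reaches rigid states

The *standard scan* visits sites $1,\ldots,n$ in order, and afterwards visits independent uniformly chosen sites.

> **(P1)** Let $1\le j\le\log M-3$, $B=nj+1$ and $T_j=n+nB$. From any state, the Gibbs sampler $X_t$ with the standard scan visits $\mathcal R_j$ at some time $0\le t\le T_j$ with probability at least $1/(4nB)$.

*Proof.* We first obtain a law with bounded density. Let $A$ be the event that $X_0,\ldots,X_{n-1}$ all lie outside $\mathcal R_j$. If $\Pr(A)\le1/2$ we are done. Otherwise let $\nu_0$ be the law of $X_n$ given $A$.

Suppose $X_0=x$, and write $y^{(i)}=(y_1,\ldots,y_i,x_{i+1},\ldots,x_n)$. On $A$, each of the first $n$ updates has $\psi_i<j$. The law of $X_n$ restricted to $A$ therefore has $\mu$-density at most

$$e^{nj}\prod_i\exp\{-H_i(y^{(i)})\}\le e^{nj}g(y).$$

The inequality holds because $f_e(y)$ occurs in the term $i=\max e$, and all other factors are at most one. Thus $\nu_0\le e^BG$. Let $P=n^{-1}\sum_iP_i$ and $\nu_t=\nu_0P^t$. Since $G$ is invariant, $\nu_t\le e^BG$ for all $t$.

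Next consider any probability measure $\nu\le e^BG$. Let $\rho=d\nu/d\mu$ and $\rho_i=\int\rho\,d\mu_i$, and put

$$F(\nu)=\nu\Big(\log\frac{d\nu}{dG}\Big)=\nu(\log\rho+H).$$

Then $\log M\le F(\nu)\le B$, the lower bound being the non-negativity of relative entropy. Integrating over $x_i$ first gives

$$G(\psi_i>y)\le e^{-y},\qquad y\ge0. \tag{2}$$

By (2) and the bound $\rho\le e^Bg$, the functions $\psi_i$, $H$, $\log\rho$ and $\log\rho_i$ are all $\nu$-integrable.

The logarithm of $d(\nu P_i)/dG$ is $\log\rho_i+\psi_i+H-H_i$. It does not depend on $x_i$, so it has the same mean under $\nu P_i$ as under $\nu$. Hence

$$F(\nu)-F(\nu P_i)=\nu(\log(\rho/\rho_i))-\nu(\psi_i-H_i).$$

Sub-additivity of entropy under a product measure (Ledoux, 2001, Proposition 5.6) states that $\nu(\log\rho)\le\sum_i\nu(\log(\rho/\rho_i))$. Summing over $i$, and using (1) and the convexity of $F$, we obtain

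$$\nu(U)\ \ge\ F(\nu)-\sum_i\{F(\nu)-F(\nu P_i)\}\ \ge\ \log M-n\{F(\nu)-F(\nu P)\}. \tag{3}$$

The first $nB$ decrements $F(\nu_t)-F(\nu_{t+1})$ sum to at most $B$, so one of them is at most $1/n$. For that $t$, Eq. (3) gives $\nu_t(U)\ge\log M-1\ge j+2$.

Finally we pass from a mean to a probability. Let $B'=B+\log n\le2B$. By (2), $\nu_t((\psi_i-B')^+)\le1/n$. Since $U\le\sum_i\psi_i$,

$$j+2\le\nu_t(U)\le j+nB'\,\nu_t(U\ge j)+1.$$

So $\nu_t(\mathcal R_j)\ge1/(2nB)$. Multiplying by $\Pr(A)>1/2$ proves (P1). ∎

### 2.3 Perfect sampling

For each integer $J\ge0$ we define two procedures. Both begin by choosing $j$ uniformly from $\{0,\ldots,J\}$. If $j\ge1$, they also choose $t$ uniformly from $\{0,\ldots,T_j\}$ and generate the first $t$ sites $i_1,\ldots,i_t$ of a standard scan. Births, death coins and capped updates are then those of level $j$. Every call uses fresh random numbers.

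- $\mathsf{Trial}(J)$. If $j=0$, make a rejection trial. Otherwise attempt a birth. If it succeeds, apply capped updates at $i_t,\ldots,i_1$, in this reversed order, and return the result.
- $\mathsf{Coin}(J,x)$. With probability $1-e^{-\theta(J-j)}$ return 0. Otherwise, if $j=0$ return 1. If $j\ge1$, apply capped updates to $x$ at $i_1,\ldots,i_t$ and toss the death coin at the resulting state.

Let $s_J(x)$ be the success probability of $\mathsf{Coin}(J,x)$. Put $E_J=D_J^7$ and $j_\star=\max\{0,\lfloor\log M\rfloor-3\}$. The algorithm does not know $j_\star$.

> **(P2)** The state returned by $\mathsf{Trial}(J)$ has sub-probability law $e^{\theta J}s_J(x)G(dx)$, and at every state
> $$e^{\theta J}s_J(x)\ge e^{\theta\min(J,j_\star)}/E_J.$$
> Both procedures have expected cost $O(E_J)$.

*Proof.* Each capped update $\tilde P_i$ is reversible with respect to $G$. Hence the measure $(r_jG)\tilde P_{i_t}\cdots\tilde P_{i_1}$ has $G$-density $\tilde P_{i_1}\cdots\tilde P_{i_t}r_j$. Averaging over $j$, $t$ and the scan gives the stated law.

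For the inequality, keep only the term $j=\min(J,j_\star)$, which is chosen with probability $1/(J+1)\ge1/D_J$. The case $j=0$ is immediate. If $j\ge1$, the capped chain agrees with the Gibbs sampler up to its first visit to $\mathcal R_j$. By (P1) and (C2b), the death coin then succeeds with probability at least

$$\frac1{T_j+1}\cdot\frac1{4nB}\cdot\frac1{D_j}\ \ge\ D_j^{-2}D_j^{-3}D_j^{-1}.$$

The expected cost of either procedure is $O(D_J^3)$. ∎

We would like to run trials at $J=j_\star$ and then correct for $s_J$. An estimate of $j_\star$ could be too large, and that would bias the output. We therefore correct for the whole search for $j_\star$ at once.

Arrange trials in stages $J=0,1,\ldots$, where stage $J$ consists of

$$m_J=\lceil1000\,E_J^2\,e^{(1-\theta)J}\rceil$$

calls of $\mathsf{Trial}(J)$. Number all the trials $u=1,2,\ldots$. Let $J(u)$ be the stage of trial $u$, and put

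$$w_u=e^{\theta J(u)},\qquad N_J=\sum_{I\le J}m_I,\qquad C_J=\sum_{u\le N_J}w_u.$$

Geometric summation gives

$$N_J=O(E_J^2e^{(1-\theta)J}),\qquad N_J\le C_J\le4000\,E_J^2e^J. \tag{4}$$

The procedure $\mathsf{Race}(N)$ makes trials $1,\ldots,N$ in turn and returns the first success. It fails if there is none. Let $q_u$ be the probability that the first $u-1$ trials fail. By (P2), the output of $\mathsf{Race}(N_J)$ has sub-probability law $\Gamma_J\,p_J(x)G(dx)$, where

$$\Gamma_J=\sum_{u\le N_J}q_uw_u,\qquad p_J(x)=\frac1{\Gamma_J}\sum_{u\le N_J}q_uw_u\,s_{J(u)}(x). \tag{5}$$

Although the $q_u$ are unknown, we can toss a $p_J(x)$-coin. Draw $u\le N_J$ with probability $w_u/C_J$ and run $\mathsf{Race}(u-1)$. Repeat both steps until the race fails, and then call $\mathsf{Coin}(J(u),x)$. The retained $u$ has law $q_uw_u/\Gamma_J$, and the expected number of passes is $C_J/\Gamma_J$.

We use the following Bernoulli factory (Lee et al., 2014, Algorithm 6 and Propositions 2 and 4). Given $\beta\in(0,1/2]$ and a $p$-coin with $p\ge\beta$, one can toss a $\beta/(2p)$-coin using at most $11/\beta$ tosses on average.

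The algorithm is as follows.

> 1. Run $\mathsf{Race}(\infty)$. Let $J$ be the stage at which it succeeds, and discard the state. Put $\beta=1/(2E_J)$.
> 2. Repeat $\mathsf{Race}(N_J)$ until it returns a state $x$.
> 3. With probability $\beta/(2p_J(x))$, decided by the factory, return $x$. Otherwise go to step 2.

*Proof of Theorem 1.* We first show that stages beyond $j_\star$ are rarely reached. Let $Q_I$ be the probability that $\mathsf{Race}(\infty)$ reaches stage $I$. Take $I>j_\star$ and write $E=E_{I-1}$. By (P2), each trial of stage $I-1$ succeeds with probability at least $e^{\theta j_\star}Z/E$. Since $e^{j_\star}Z\ge e^{-4}$,

$$Q_I\le\exp(-1000e^{-4}E)\le e^{-18E}.$$

Now $E\ge\max(128,I+1)$ and $E_I\le E^2$. So (4) gives $C_I\le4000e^{5E}$, and therefore

$$Q_IC_I^2\le\exp(-E_{I-1})\le e^{-I-1},\qquad I>j_\star. \tag{6}$$

In particular step 1 terminates.

Next we prove exactness, for every value of $J$. By (6), the stages beyond $j_\star$ contribute less than one to $\Gamma_J$. The other stages contribute at least $q_1w_1=1$, and on them $s_{J(u)}\ge1/E_J$ by (P2). Thus $p_J\ge\beta$ at every state, and step 3 is valid. By (5), a single race followed by acceptance has sub-probability law $(\beta\Gamma_J/2)\,G$. The output therefore has law $G/Z$.

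It remains to bound the cost. Let $\xi_J>0$ be the success probability of $\mathsf{Race}(N_J)$. By (5), $\xi_J\le\Gamma_JZ$. Given $J$, the following bounds hold in expectation:

- steps 2 and 3 are executed at most $2/\beta=4E_J$ times;
- step 2 uses $1/\xi_J$ races;
- step 3 uses at most $22E_J$ coins, each needing $C_J/\Gamma_J\le C_JZ/\xi_J$ races;
- a race, together with any call of $\mathsf{Coin}$ which follows it, costs $O(N_JE_J)$.

By Wald's identity, the expected cost of steps 2 and 3 given $J$ is

$$O\big(E_J^3N_J(1+C_JZ)/\xi_J\big).$$

Step 1 selects $J$ with probability at most $\min(\xi_J,Q_J)$. For $J\le j_\star$ we use the bound $\xi_J$, together with (4) and $e^JZ\le1$. These values of $J$ contribute $O(E_{j_\star}^7M^{1-\theta})$ in total.

For $J>j_\star$ we use the bound $Q_J$, and note that $\xi_J\ge1-Q_J\ge1/2$. By (6), such a $J$ contributes $O(E_{J-1}^6\exp(-E_{J-1}))$, and these terms have a bounded sum.

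Step 1 itself costs $O(\sum_JQ_Jm_JE_J)$, which obeys the same bounds. Since $j_\star\le\log M$, the theorem follows. ∎

**Remark.** The algorithm also estimates the normalising constant. Given $J$, a race in step 2 leads to an output with probability $\beta\Gamma_JZ/2$. A pass in the $p_J$-coin is the last with probability $\Gamma_J/C_J$. The ratio of these probabilities is $\beta C_JZ/2$. By Chebyshev's inequality, $O(\varepsilon^{-2})$ geometric waiting times of each kind give $Z$ to relative error $\varepsilon$ with probability at least $3/4$. The expected cost is $O(\varepsilon^{-2})$ times the bound of Theorem 1.

## 3 Examples

### 3.1 Introduction to the examples: sintering in random order

Let $\sigma$ be a uniformly random order of the sites. Let $\phi_i^\sigma(v)$ be the product of those factors whose last site under $\sigma$ is $i$, evaluated at $x_i=v$. Apart from $v$, it depends only on earlier coordinates, and $\prod_i\phi_i^\sigma(x_i)=g(x)$. Put

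$$\psi_i^\sigma(x)=-\log\mu_i(\phi_i^\sigma)\ \in[0,\psi_i(x)].$$

We check two conditions at each site.

> **(C3)** $\mathsf E_\sigma\,\psi_i^\sigma(x)\ge\theta\,U_i(x)$ at every state with $\psi_i(x)<\infty$.

> **(C4)** For $\phi=\phi_i^\sigma$ and $j\ge1$, we can simulate a pair $(v,w)\in\Omega_i\times[0,1]$. Given $v$, we can also simulate a variable $w_v\in[0,1]$. They satisfy
> $$\mathsf E\{w\,\chi(v,w)\}=\int\phi(v)\,\mathsf E\chi(v,w_v)\,\mu_i(dv)\quad\text{for all measurable }\chi\ge0. \tag{7}$$
> When $\phi$ and $v=x_i$ come from a state $x$, we also have $\mathsf Ew_v\le\max\{(1+1/n)\mu_i(\phi),\,e^{-j}\}$.

If one-site integrals are available, (C4) holds with $v$ drawn from the density proportional to $\phi$ and $w=w_v=\mu_i(\phi)$. The general form lets us avoid integration.

> **(P3)** If (C3) and (C4) hold at every site, then there are a birth and a death coin as in (C2a), with $r_j\ge1/(9nj)$ on $\mathcal R_j$. Each uses at most one simulation from (C4) per site.

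*Proof.* For the birth, draw $\sigma$ and generate the coordinates in that order by (C4). Fail at once if a weight is zero. Otherwise let $W$ be the product of the weights, and accept with probability $\min(1,e^{\theta j}W)$.

Given a state $x$, let $W_x$ be obtained by drawing $\sigma$ and multiplying independent variables $w_{x_i}$. Applying (7) at each site, from last to first, shows that the birth has law $e^{\theta j}r_jG$, where

$$r_j(x)=\mathsf E\min(1,e^{-\theta j}/W_x).$$

This formula also supplies the death coin.

Let $V=\sum_i\psi_i^\sigma(x)$. By (C4), $\mathsf E(W_x|\sigma)\le\max(e^{1-V},e^{-j})$. Since $\min(1,1/y)\ge1/(1+y)$, Jensen's inequality gives

$$r_j(x)\ge\frac{\Pr(V\ge\theta j-1)}{1+e^2}.$$

Now take $x\in\mathcal R_j$. If some $\psi_i\ge j$, then $V\ge j$ whenever $i$ is last, which has probability $1/n$. Otherwise $0\le V\le nj$, and $\mathsf EV\ge\theta U\ge\theta j$ by (C3). Hence $\Pr(V\ge\theta j-1)\ge1/(nj)$. ∎

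Since $\psi_i^\sigma\ge0$, condition (C3) is preserved when $\theta$ is decreased. Sites of the different kinds below may therefore be mixed in one model, using the smallest of their values of $\theta$.

We will twice use a standard fact. Let $\Phi$ be a non-negative, non-decreasing, submodular function on the subsets of a finite set $S_0$. If a random subset $S$ contains each element with probability at least $p$, then

$$\mathsf E\,\Phi(S)\ge p\,\Phi(S_0). \tag{8}$$

To see this, add the elements of $S_0$ in a fixed order, and let $c_e\ge0$ be the increment of $\Phi$ at $e$. Submodularity gives $\Phi(S)\ge\Phi(\emptyset)+\sum_{e\in S}c_e$, and we take expectations.

### 3.2 Real parameters and unimodal factors

#### 3.2.1 Definitions

After a quantile transformation, a real parameter with any prior becomes uniform on $(0,1)$. We call such a site $i$ *unimodal* if every factor containing it is given as

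$$f_e=f^\uparrow_{e}f^\downarrow_{e}.$$

Here both parts are functions of the sites in $e$ with values in $[0,1]$. The first is non-decreasing in $x_i$ and the second is non-increasing in $x_i$. The splitting may depend on $i$, and evaluating a product of such parts counts as one operation. If $v\mapsto f_e(v)$ is unimodal with a computable mode $v_0$, we may take $f_e^\uparrow(v)=f_e(v\wedge v_0)$ and $f_e^\downarrow(v)=f_e(v\vee v_0)/f_e(v_0)$, with $0/0=0$.

**Theorem 2.** *If all $n$ sites are unimodal, then $G/Z$ can be simulated perfectly at expected cost*

$$\mathrm{poly}(n,\log M)\;M^{1-1/(2k-1)}.$$

The condition concerns single factors. The priors, the full conditionals and the posterior may all be multi-modal.

For example, take independent priors with computable quantile functions. Let each observation have a bounded likelihood which is unimodal in a predictor $\eta$, with known mode, and divide it by its supremum. The theorem applies whenever $\eta$ is monotone in each of at most $k$ parameters when the others are fixed, in a direction which can be computed. Paired comparisons ($\eta=x_i-x_l$) and rank-one models ($\eta=x_ix_l$) have $k=2$, with binomial, normal or Student likelihoods alike. The Flour Beetle posterior of Møller and Nicholls (1999) has this form with $k=3$.

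#### 3.2.2 The gain from a random order

We verify (C3) with $\theta=1/(2k-1)$. Fix $i$ and a state $x$ with $\psi_i(x)<\infty$. For sets $S,S'$ of factors containing $i$, put

$$\Psi(S,S')=-\log\int_0^1\prod_{e\in S}f_e^\uparrow(v)\prod_{e\in S'}f_e^\downarrow(v)\,dv.$$

This is non-negative and non-decreasing in both sets. It equals $\psi_i$ when both sets are full.

Chebyshev's integral inequality says that, under any law on the line, two bounded functions which are monotone in the same direction have non-negative covariance. Apply it under the law whose density is proportional to the integrand above. With two functions monotone in the same direction, it shows that $\Psi$ is submodular in each argument separately. With two functions monotone in opposite directions, it shows that for $S_0\subseteq S_1$ and $S_0'\subseteq S_1'$,

$$\Psi(S_1,S_1')+\Psi(S_0,S_0')-\Psi(S_1,S_0')-\Psi(S_0,S_1')\ge0. \tag{9}$$

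Generate $\sigma$ from independent uniform arrival times, and condition on site $i$ arriving at time $t$. The indicators $Y_l$ that site $l$ arrives before $i$ are independent Bernoulli$(t)$ variables. Let $S(Y)$ be the set of factors containing $i$ whose other sites all have $Y_l=1$. Then $\psi_i^\sigma=\Psi(S(Y),S(Y))$. Each factor containing $i$ belongs to $S(Y)$ with probability at least $t^{k-1}$.

Let $Y'$ be an independent copy of $Y$. Using (8) in each argument gives

$$\mathsf E\,\Psi(S(Y),S(Y'))\ge t^{2(k-1)}\psi_i.$$

Now replace $Y_l'$ by $Y_l$, one site at a time. Conditionally on the other indicators, each replacement changes the expectation by $t(1-t)$ times an expression of the form (9). So the expectation cannot decrease, and $\mathsf E(\psi_i^\sigma|t)\ge t^{2(k-1)}\psi_i$. Integrating over $t$,

$$\mathsf E\psi_i^\sigma\ge\frac{\psi_i}{2k-1}\ge\frac{U_i}{2k-1}.$$

#### 3.2.3 Simulation

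Let $\phi=\phi^\uparrow\phi^\downarrow$ be a product of factors, viewed as a function of $x_i$, and let $z=\int\phi$. We construct a step function $\bar\phi$ such that

$$\phi\le\bar\phi\le1,\qquad\bar z:=\int\bar\phi\le\max\{(1+1/n)z,\,e^{-j}\}. \tag{10}$$

Put $\delta=e^{-j}/(8n)$. Consider the heights $(1+1/(5n))^{-l}$, $l=0,1,\ldots$, down to the first one below $\delta$. By bisection, enclose the points where $\phi^\uparrow$ and $\phi^\downarrow$ cross these heights in intervals of total length at most $\delta$. This costs $\mathrm{poly}(n,j)$ operations.

On those intervals put $\bar\phi=1$. On each remaining interval, each part lies between two consecutive heights or below the last. There let $\bar\phi$ be the product of the two upper bounds. Then

$$\bar z\le(1+1/(2n))z+2\delta.$$

This is at most $(1+1/n)z$ if $z\ge4n\delta$, and at most $8n\delta=e^{-j}$ otherwise. So (10) holds.

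For (C4), draw $v$ from $\bar\phi/\bar z$ and put $w=w_v=\bar z\,\phi(v)/\bar\phi(v)$.

For (C1), let $\phi$ be the product of all factors containing $i$. If $\bar z\le e^{-j}$ we do nothing. This event does not involve $x_i$, and it implies $\psi_i\ge j$. Otherwise we make the Gibbs update by rejection from $\bar\phi$, which accepts with probability at least $1/2$ by (10).

Theorem 2 now follows from (P3) and Theorem 1. ∎

### 3.3 Discrete random fields

**Theorem 3.** *Suppose each site takes at most $q$ values, where $q\ge2$, with known probabilities under $\mu_i$. Let $\theta=1/\{(q-1)(k-1)+1\}$. Then $G/Z$ can be simulated perfectly at expected cost $\mathrm{poly}(n,q,\log M)\,M^{1-\theta}$. For binary sites the exponent is $1-1/k$.*

*Proof.* Conditions (C1) and (C4) hold by direct summation. For (C3) we may suppose all $h_e$ are finite, by truncating them and using monotone convergence. We may also suppose site $i$ has exactly $q$ values, labelled $0,\ldots,q-1$, with $x_i=0$.

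Put $y_v=H_i(x^{i\to v})$. Let $\alpha_vy_v$ be the part of $y_v$ due to factors whose last site is $i$, with $\alpha_v=1$ if $y_v=0$. The function

$$\Psi(y)=-\log\sum_v\mu_i(v)e^{-y_v}$$

is concave and non-decreasing, and $\Psi(0)=0$. We have $\psi_i=\Psi(y)$ and $\psi_i^\sigma=\Psi((\alpha_vy_v)_v)$. Let

$$\alpha=\prod_{v\ge1}\alpha_v,\qquad \Delta=\psi_i-\Psi(0,y_1,\ldots,y_{q-1}).$$

Then $0\le\Delta\le\min(y_0,\psi_i)$. Use concavity in coordinate $0$, then monotonicity, and then the inequality $\Psi(\alpha y')\ge\alpha\Psi(y')$. This gives

$$\psi_i^\sigma\ge\alpha(\psi_i-\Delta)+\alpha_0\alpha\Delta. \tag{11}$$

Each $\alpha_v$ is either one or a convex combination of indicators that $i$ is last in some factor. So $\alpha$ is a convex combination of indicators that $i$ is last in a set of at most $1/\theta$ sites. Hence $\mathsf E\alpha\ge\theta$. If $y_0=0$, then $\Delta=0$ and (C3) follows.

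Otherwise, observe that adjoining the sites of a further factor $e\ni i$ leaves a probability of at least $1/(1/\theta+|e|-1)\ge\theta/|e|$. Therefore $\mathsf E\alpha_0\alpha\ge\theta\zeta$, where

$$\zeta=\frac1{y_0}\sum_{e\ni i}\frac{h_e(x)}{|e|}\le1.$$

Taking expectations in (11),

$$\mathsf E\psi_i^\sigma\ge\theta\{\psi_i-(1-\zeta)\Delta\}\ge\theta\{\psi_i-(1-\zeta)y_0\}=\theta U_i.$$

The result follows from (P3) and Theorem 1. ∎

### 3.4 The Strauss process and other repulsive processes

Let $\lambda$ be a measure of total mass $0<\Lambda<\infty$ on a standard Borel space. Consider the density

$$g(x)=\prod_{y\subseteq x,\ 1\le|y|\le k}\varphi(y),\qquad 0\le\varphi\le1,$$

with respect to the Poisson process of intensity $\lambda$. Let $1/M$ be the Poisson mean of $g$. The Strauss and hard core processes are the basic examples with $k=2$. We assume nothing about the range or the strength of the interaction.

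**Theorem 4.** *This process can be simulated perfectly at expected cost $\mathrm{poly}(1+\Lambda)\,M^{1-1/k}$. Here, with $n=\lceil(1+\Lambda)^2\rceil$, a draw is a Poisson process of intensity $\lambda/n$, and an evaluation is a value of $g$ on a union of at most $n$ draws.*

*Proof.* Write the Poisson process as the superposition of $n$ independent processes of intensity $\lambda/n$, and take these as the sites. For a non-empty set $e$ of at most $k$ sites, let $f_e$ be the product of $\varphi(y)$ over those $y$ whose points come from exactly the sites in $e$. The products of factors needed below are ratios of two values of $g$.

Put $\kappa=\Lambda/n\le1$. Site $i$ is empty with probability $e^{-\kappa}$, and then every factor containing it equals one. Thus $\psi_i\le\kappa$. A Gibbs update by rejection from $\mu_i$ takes at most $e^\kappa$ trials on average, which gives (C1).

For (C4) we use the weights of Rosenbluth and Rosenbluth (1955). Draw $L=3n$ candidates from $\mu_i$ and choose one with probability proportional to $\phi$. Let $w$ be the average of $\phi$ over the candidates. Let $w_v$ be the same average with the first candidate set to $v$. Eq. (7) holds by symmetry. Since $\mu_i(\phi)\ge e^{-1}$,

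$$\mathsf Ew_v\le\mu_i(\phi)+1/L\le(1+1/n)\mu_i(\phi).$$

For (C3), note that for fixed $v$ the set function $S\mapsto1-\prod_{e\in S}f_e(x^{i\to v})$ is non-negative, non-decreasing and submodular. Site $i$ is last in any given factor containing it with probability at least $1/k$. By (8) and the concavity of $1-e^{-y}$,

$$\mathsf E\psi_i^\sigma\ge\mathsf E\{1-\mu_i(\phi_i^\sigma)\}\ge\frac{1-e^{-\psi_i}}k\ge\theta\psi_i,\qquad\theta=\frac{1-e^{-\kappa}}{k\kappa}.$$

Now apply (P3) and Theorem 1. We have $\theta\ge(1-\kappa/2)/k$. Also $\log M\le\Lambda$, because $g(\emptyset)=1$. Hence

$$M^{1-\theta}\le M^{1-1/k}\exp\{\Lambda^2/(2nk)\}\le2M^{1-1/k}.\qquad∎$$

## 4 Discussion

### 4.1 Another birth move, and the optimal exponent

Bayesian problems often have few parameters and a very large $M$. In that regime the best exponent for unimodal models can be determined exactly.

**Theorem 5.** *Consider models with $n\ge k$ unimodal sites and $m\ge1$ factors.*

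*(a) For an absolute constant $c$, they can be simulated perfectly at expected cost at most $\{nm(\log M+2)\}^{cn}M^{1-1/k}$.*

*(b) Consider any algorithm which is exact on all these models, and which learns about the factors only by evaluating them and their monotone parts. For arbitrarily large $M$, there is a model on which it makes at least $M^{1-1/k}/8$ evaluations on average.*

*Proof of (a).* Condition (C1) was verified in Section 3.2.3. We verify (C2) with $\theta=1/k$.

A *plan* consists of an order of the sites and one instruction per site. An instruction is either to draw $x_i$ uniformly from $(0,1)$, or to draw it uniformly within distance $10e^{-d}$ of an *anchor*, for some $d\in\{0,\ldots,j\}$. The anchor is either $1$ or the point

$$\inf\{v:f_e^\downarrow(v)\le e^{-l/m}\},\qquad 1\le l\le mj,\quad\inf\emptyset=1,$$

computed by bisection to within $e^{-j}$. Here $e$ must be a factor whose last site is $i$. If it is not, the instruction is read as a uniform draw from $(0,1)$.

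There are at most $n!\{(m^2j+2)(j+1)\}^n$ plans. Choose one uniformly, and let $\tau$ be the density of the resulting proposal. The birth fails outside $(0,1)^n$, and otherwise accepts with probability $\min(1,e^{j/k}g/\tau)$. Then (C2a) holds with

$$r_j(x)=\mathsf E\min\{1,e^{-j/k}\tau(x)/g(x)\}.$$

It suffices to find, for each $x\in\mathcal R_j$, one plan such that

$$H(x)+\log\tau(x)\ge j/k-4n. \tag{12}$$

Indeed (C2) then holds with $a=O(nm)$ and $b=O(n)$, and Theorem 1 applies.

If $H(x)\ge j$, use uniform draws throughout. Suppose then that $H(x)<j$, and put $d_i=\min\{(\psi_i-H_i)^+,j\}$. For a site with $d_i>0$, let $d=\lfloor d_i\rfloor$ and let $\phi$ be the product of all factors containing $i$. Then $\int\phi\le e^{-d}\phi(x_i)$.

If $x_i+e^{2-d}\ge1$, use the anchor $1$. Otherwise some $v\in(x_i,x_i+e^{2-d}]$ has $\phi(v)\le e^{-2}\phi(x_i)$. The increasing parts cannot cause this fall, so some factor $e=e(i)$ satisfies

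$$f_e^\downarrow(v)\le e^{-2/m}f_e^\downarrow(x_i).$$

Let $l$ be the least integer with $e^{-l/m}<f_e^\downarrow(x_i)$. Since $H(x)<j$, we have $1\le l\le mj$. The corresponding exact anchor lies in $[x_i,v]$.

In either case $x_i$ is within $(e^2+1)e^{-d}<10e^{-d}$ of the computed anchor. The instruction therefore has log density $d-\log20\ge d_i-4$ at $x_i$.

Call site $i$ *usable* in an order if it needs no factor or is last in $e(i)$. Give the instruction just described to each usable site with $d_i>0$, and uniform draws to the rest. Then

$$H+\log\tau\ge H+\sum_{i\ \text{usable}}d_i-4n.$$

If some $\psi_i\ge j$, put that site last. Then $H+d_i\ge j$, which gives (12). Otherwise $d_i=(\psi_i-H_i)^+$ for all $i$. Each site is usable in a random order with probability at least $1/k$. So for some order

$$H+\sum_{i\ \text{usable}}d_i\ge H+\frac1k\sum_id_i\ge\frac Uk\ge\frac jk,$$

and again (12) holds.

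*Proof of (b).* Divide $(0,1)^k$ into $L^k$ equal cubes, where $L\ge2$, and choose one uniformly. Let one factor be the indicator that $(x_1,\ldots,x_k)$ lies in this cube, and let any other factors be one. Then $M=L^k$. Choose both monotone parts at site $i$ to vanish unless the other $k-1$ coordinates lie in their intervals.

An evaluation now returns zero unless an axis-parallel line through the query point, determined by the query, meets the chosen cube. Such a line meets only $L$ cubes. Fix the algorithm's random numbers and follow its run when every answer is zero. Its first $T$ queries and its output together meet at most $TL+1$ cubes. For any other cube, it cannot return a point of that cube within $T$ queries.

Take $T=\lfloor L^{k-1}/4\rfloor$, so that $(TL+1)/L^k\le1/2$. More than $T$ queries are then needed with probability at least $1/2$. The mean number of queries is therefore at least $L^{k-1}/8$ for some cube. ∎

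### 4.2 Comparison with dominated tempering

We explain why no choice of pseudo-prior gives such bounds for the algorithm $\mathsf{PWperfect}$ of Møller and Nicholls (1999). We use their notation. Suppose, as in their Strauss example, that all $K_n=1$, $c_0=1$ and $c_{N^\star}=1/M$.

Coupled copies of the dominating walk do not cross. The number of steps the algorithm must go back therefore has the law of the time the walk takes to fall from $N^\star$ to $0$. By Kac's formula for the return time to $0$, this has mean at least

$$Q^D_{N^\star}/Q^D_0=\pi_{N^\star}/\pi_0.$$

The output lies at the target level with probability at most

$$Q^N_{N^\star}/Q^N_0=\pi_{N^\star}/(M\pi_0).$$

So at least $M$ steps of the walk are needed, on average, for each independent draw from the target. The obstacle is that the bounds $K_n$ must hold at every state. Property (P1) removes that requirement.

### 4.3 Conclusions

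For the classes treated here, rejection sampling can always be improved by a power, and the Gibbs sampler helps to achieve this even when it does not mix.

The results have definite limits. The cost is still exponential whenever $M$ is, and $M$ refers to the envelope obtained by bounding each factor separately. The polynomial multipliers are large, and we make no claim about problems of the size considered by Møller and Nicholls. Particular models may admit faster methods, and we prove no lower bound for discrete fields or point processes. For unimodal models with many sites, and a multiplier polynomial in their number, the best exponent lies between $1-1/k$ and $1-1/(2k-1)$. We have not determined it.
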